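# Identifying Causal Mechanism Shifts from Pooled Data Under Location-Scale Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system is observed in several environments, one often wants to know which of its variables have changed mechanism. Recent methods read this from the score of the pooled distribution. Their guarantees require additive noise, and the guarantee for arbitrary noise excludes shifts that affect only the noise. In this paper, we determine exactly which shifts the pooled score detects at a common leaf, in the larger class of location-scale noise models. The characterization needs no restriction on the shape of the noise when the scale function is shared. For two environments, it can fail only when both noises are uniform. For $H$ environments, it holds when the noise densities have $(H+1)^2$ derivatives, or have unbounded support and $(H+1)^2$ moments. We prove that these orders must grow at least linearly in $H$. We also remove the exclusion of noise shifts: with one auxiliary coordinate, the statistic is positive if and only if the leaf is shifted.

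## 1 Introduction

Comparing a faulty production line with a working one, or diseased tissue with healthy tissue, calls for the list of mechanisms that differ. This list is often short even when the causal graph is dense, so it is natural to search for it directly.

Two methods do so by pooling the environments. iSCAN [Chen *et al.*, 2023] treats additive noise models (ANMs) with Gaussian noise. CMSI [Xia *et al.*, 2025] treats ANMs with arbitrary noise. Theorem 1 of the latter paper states that a common leaf is shifted exactly when its pooled score is not a function of its pooled regression residual. It makes an exception for the case in which the causal function is the same in all environments.

Two questions remain. First, the theorem is silent about every intervention on the noise alone. Second, its statistic raises false alarms when the noise level depends on the parents. The natural repair is to standardize the residual. However, standardization could also hide a shift, because a mixture of different location-scale regressions may again be a location-scale regression.

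We show that this can happen only when some mixture of the noise laws is a kind of spline. Our contributions are the following.

- We characterize the shifts detected by the pooled statistic in location-scale models (Theorem 1). All additive models covered by Xia *et al.* [2025] are a special case.
- We settle their exceptional case. For almost all pooling weights, a noise shift is detected whenever the law of the other variables also changes. The undetected shifts leave no trace in the pooled law (Corollary 1). One auxiliary coordinate removes all exceptions (Corollary 2).
- We prove a rigidity theorem for finite location-scale mixtures (Theorem 2). We show that no fixed degree of smoothness and no fixed number of moments suffices for all numbers of environments (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 examines their limits, and Section 6 concludes. The proofs are in the appendix.

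## 2 Related Work

**Mechanism Shifts Identification.** The use of the pooled score is due to Chen *et al.* [2023]. The regression of a score on a residual is due to Montagna *et al.* [2023]. Xia *et al.* [2025] combine the two, and theirs is the closest result to ours. Our proofs do not use their theorem. With environment labels, one can instead compare scores across environments [Varici *et al.*, 2023] or add a context variable [Mooij *et al.*, 2020]. Our auxiliary coordinate is a continuous version of the second device.

**Location-Scale Models.** Immer *et al.* [2023] and Strobl and Lasko [2023] study the identifiability of these models from one environment. Xia *et al.* [2026] recover a causal order, and Ng *et al.* [2025] treat latent heteroscedastic models with labeled environments. These works concern the graph, and do not describe what pooling does to a shifted mechanism.

**Mixtures and Functional Equations.** Kitamura and Laage [2018] identify mixtures of additive regressions. They use the fact that a mixture of non-parallel components loses its additive structure. Almira and Shulman [2016] solve related functional equations for translations. Dilations behave differently, since refinement equations make dilates and translates linearly dependent [Linnell *et al.*, 2015].

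Several of our tools are borrowed. The reduction to a differential equation adapts Abel's method and the Vandermonde argument behind Bol's bound in web geometry [Pereira and Pirio, 2015]. Lemma 4 is a sign count of the kind used in Birkhoff interpolation, and is close to results of García-Marco and Koiran [2015]. Our generalized splines resemble the fractional splines of Unser and Blu [2000]. The counterexample starts from the classical subdivision of Bernstein polynomials.

## 3 Preliminaries and Background

There are $H\ge2$ environments with laws $\mathbb P^h$. The pooled law is $\mathbb Q=\sum_hw_h\mathbb P^h$, where $w_h>0$ and $\sum_hw_h=1$. Let $l$ be a leaf in every environment, and write $Y=X_l$ and $Z=X_{\setminus\{l\}}$.

**Definition 1 (Location-Scale Noise Model (LSNM)).** *The leaf follows an LSNM if, in environment $h$,*
$$Y=f^h(Z)+\sigma^h(Z)N^h,\qquad N^h\perp Z,\quad \sigma^h>0 .$$
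*An ANM is the case $\sigma^h\equiv1$. The leaf is shifted if the law of $Y$ given $Z$ is not the same in all environments.*

**Assumption 1.** *There is a connected open set $\Omega$ on which $Z$ is concentrated and has a positive continuous density $p^h$ in each environment. The functions $f^h,\sigma^h$ are continuous on $\Omega$, and each $N^h$ has a density.*

Put $q(z)=\sum_hw_hp^h(z)$ and $\pi_h(z)=w_hp^h(z)/q(z)$.

**Definition 2 (Pooled Residual).** *Let $R=(Y-m(Z))/\tau(Z)$, where $(m,\tau)$ is one of the following summaries of $Y$ given $Z$ under $\mathbb Q$:*

1. *the mean and standard deviation, if the noises have finite variance;*
2. *the median and interquartile range, if the noise densities are positive;*
3. *the mean and $\tau\equiv1$, for an ANM with integrable noise.*

*The leaf is flagged if $R$ and $Z$ are dependent under $\mathbb Q$.*

Call the noise *regular* if its densities are positive and locally absolutely continuous. In that case let $s_l$ be the derivative in $y$ of the pooled log-density, and define
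$$T_l=\inf_{g\text{ measurable}}\ \mathbb E_{\mathbb Q}\big[(\tau(Z)s_l(X)-g(R))^2\big].\tag{1}$$
If $\tau s_l$ is square integrable, the minimizer is $\mathbb E[\tau s_l\mid R]$. The third choice in Definition 2 therefore gives exactly the CMSI statistic.

**Lemma 1.** *For regular noise and any measurable $m$ and $\tau>0$, we have $T_l=0$ if and only if $R\perp Z$ under $\mathbb Q$.*

For regular noise, "flagged" thus means $T_l>0$. We work with the independence form because it also covers noise such as the exponential.

**Definition 3 (Aligned Mechanisms).** *The mechanisms of $l$ are aligned if $\sigma^h/\sigma^1$ and $(f^h-f^1)/\sigma^1$ are constant for every $h$. In that case $\nu_h$ denotes the law of $(Y-f^1(Z))/\sigma^1(Z)$ in environment $h$.*

Aligned mechanisms differ only in their noise laws, and they are shifted exactly when the $\nu_h$ are not all equal. An unshifted leaf is aligned, because at most one increasing affine map carries the law of $N^h$ to that of $N^1$.

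**Problem definition.** Determine which shifted leaves are flagged, without knowledge of $f^h$, $\sigma^h$ or the noise laws.

## 4 Method

### 4.1 Main Results

**Assumption 2.** *With $k=(H+1)^2$, at least one of the following holds:*

- *(a) $\sigma^1=\dots=\sigma^H$;*
- *(b) $H=2$, and the two noises are not both uniform on intervals;*
- *(c) every noise density belongs to $C^k(\mathbb R)$;*
- *(d) every noise has unbounded support and a finite $k$-th absolute moment.*

Every ANM satisfies (a), and every pair of environments with regular noise satisfies (b). Case (c) covers Gaussian, Gumbel, Student and Cauchy noise. Case (d) covers Laplace, exponential and Gamma noise.

**Theorem 1.** *Under Assumptions 1 and 2, the leaf $l$ is not flagged if and only if its mechanisms are aligned and*
$$\sum_{h<h'}w_hw_{h'}\big(p^h(z)-p^{h'}(z)\big)(\nu_h-\nu_{h'})=0\quad\text{for all }z\in\Omega.\tag{2}$$
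*For regular noise, this is exactly the condition for $T_l=0$.*

**Corollary 1.** *Under the same assumptions:*

1. *An unshifted leaf is never flagged. A leaf with non-aligned mechanisms is always flagged.*
2. *If $p^1,\dots,p^H$ are linearly independent, then $l$ is flagged if and only if it is shifted.*
3. *If the $p^h$ are not all equal, the same equivalence holds for Lebesgue-almost every $w$.*
4. *If $l$ is not flagged, then $\mathbb Q$ is also the pooled law of an LSNM with the same $p^h$ and $w$ in which $l$ is unshifted.*

By part 4, a rule that sees only $\mathbb Q$ and never flags an unshifted leaf cannot detect any further shift. To go further, the labels must be used. We *tag* the data by appending to $Z$ a coordinate $U$ which, in environment $h$, is drawn from $\mathcal N(h,1)$ independently of $X$.

**Corollary 2.** *Under Assumption 1 alone, $l$ is flagged in the tagged data if and only if it is shifted. This holds for every $H$, every $w$ and all noise densities.*

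Theorem 1 rests on the fact that the components of a fixed mixture can rarely be moved.

**Definition 4 (Generalized Spline).** *A law with a density is a generalized spline if, for $t>0$, its characteristic function is a finite linear combination of terms*
$$e^{i\kappa t}\,t^\alpha(\log t)^j,\qquad \kappa\in\mathbb R,\ \alpha\in\mathbb C,\ j\in\{0,1,\dots\}.\tag{3}$$
*The values $\kappa$ are its knots. Its size is the number of distinct pairs $(\kappa,\alpha)$.*

For example, every compactly supported piecewise polynomial density is a generalized spline.

**Theorem 2.** *Let $N^0,N^1,\dots,N^H$ have densities. Call $(a_h,b_h)_{h=1}^H$, with $b_h>0$, a placement if there are weights $\pi_h>0$ such that*
$$\sum_{h=1}^H\pi_h\,\mathcal L(a_h+b_hN^h)=\mathcal L(N^0).\tag{4}$$

1. *At most countably many placements have $b_1=\dots=b_H$.*
2. *Suppose there are uncountably many placements. Then a mixture of increasing affine images of some of $N^1,\dots,N^H$ is a generalized spline of size at most $\binom{H+1}2$. If $H=2$, both $N^1$ and $N^2$ are uniform on intervals.*

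**Lemma 2.** *Consider a generalized spline of size at most $M$, and an integer $k>2M$. The spline has at least two knots, and its density is not in $C^k(\mathbb R)$. If its $k$-th absolute moment is finite, its support is bounded.*

### 4.2 Implementation Along a Causal Order

Like iSCAN and CMSI, Algorithm 1 applies the leaf criterion repeatedly. Finding a common causal order is a separate problem, and we take the order as given.

**Algorithm 1** Shift identification from standardized pooled residuals

**Input:** the environments, with variables numbered in a common causal order.

1. Optionally tag the data. Pool the environments.
2. For $l=d,\dots,1$, compute $T_l$ with $Y=X_l$ and $Z=(X_1,\dots,X_{l-1})$, adding $U$ to $Z$ if present.
3. Return $\{l:T_l>0\}$.

**Corollary 3.** *Let every variable follow an LSNM with continuous functions and regular noise. With the tag, Algorithm 1 returns exactly the shifted variables. Without it, suppose that Assumption 2 holds at every node. Then, for almost every $w$, the output consists of the shifted variables, with the possible omission of the earliest one.*

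## 5 Examples and Sharpness

**Noise shifts.** Let $Y=\sin(Z^2)+h+N$ in environment $h$, with $Z$ and $N$ standard normal. The mechanisms are aligned and (2) holds, so $T_l=0$ although the causal functions differ. The exception of Xia *et al.* [2025] must therefore be read up to additive constants. If instead $Z\sim\mathcal N(h,1)$, Corollary 1 shows that this shift is detected, as is every change of the noise law.

**False alarms.** Let $Y=e^ZN$ in every environment, with $Z$ and $N$ standard normal. The additive residual depends on $Z$, so the CMSI statistic is positive by Lemma 1. The standardized statistic is zero.

**Uniform noise.** Let $q$ be the standard normal density, and put $a(z)=\frac12+\frac16\tanh z$. Any positive continuous functions $\pi_h(z)$ with sum one are realized by
$$w_h=\int\pi_hq,\qquad p^h=\pi_hq/w_h.\tag{5}$$
Take $\pi_1=a$, $\pi_2=1-a$, and $N$ uniform on $[0,1]$. Let $Y=a(Z)N$ in the first environment and $Y=a(Z)+(1-a(Z))N$ in the second. Under $\mathbb Q$, the variable $Y$ is uniform and independent of $Z$. The exclusion in Assumption 2(b) is thus necessary.

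Positivity of the densities does not prevent this phenomenon once there are more environments.

**Theorem 3.** *For every $k\ge2$ and $H\ge24k+6$, there is a bivariate LSNM satisfying Assumption 1 with the following properties. All noise densities are positive, belong to $C^k(\mathbb R)$, and have finite $k$-th absolute moments. The mechanisms are not aligned, and yet $T_l=0$.*

The order required in Assumption 2(c) or 2(d) is therefore at least linear and at most quadratic in $H$.

## 6 Conclusion

We have characterized the shifts that the pooled score reveals in location-scale models, including the noise shifts left open for additive models. The only obstruction to this characterization comes from generalized splines, and a tag removes every undetected case. The results concern population distributions and a given leaf or order. We have not addressed finite-sample rates, and the exact order required in Assumption 2(c) and 2(d) remains open.

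## Appendix

### A.1 Proof of Lemma 1

Given $Z=z$, the residual has a positive, locally absolutely continuous density $\psi_z$. Its logarithmic derivative at $r$ is $\tau(z)s_l$, evaluated at $y=m(z)+\tau(z)r$.

We have $T_l=0$ exactly when this derivative equals one function $g(r)$ for almost all $(z,r)$. For the forward direction, pass to an almost surely convergent subsequence of a minimizing sequence in (1). Two such densities with the same logarithmic derivative coincide. Hence $T_l=0$ exactly when $\psi_z$ is the same for almost all $z$. ∎

### A.2 Proofs of Theorem 1 and the Corollaries

We use Theorem 2 and Lemma 2, which are proved below.

**Theorem 1.** The functions $m,\tau$ are continuous. For moments this follows from the mixture formulas. For quantiles it follows because the conditional distribution function is jointly continuous and strictly increasing in $y$. Put $a_h=(f^h-m)/\tau$ and $b_h=\sigma^h/\tau$. Then
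$$\mathcal L(R\mid Z=z)=\sum_h\pi_h(z)\,\mathcal L\big(a_h(z)+b_h(z)N^h\big),$$
and this law is weakly continuous in $z$.

Suppose $R\perp Z$. Then $(a_h(z),b_h(z))_h$ is a placement for $N^0=R$ at every $z\in\Omega$. It takes at most countably many values:

- In case (a), apply Theorem 2(1).
- In case (b), apply the last statement of Theorem 2(2).
- In cases (c) and (d), the assumed property passes to finite mixtures of affine images. Since $(H+1)^2>2\binom{H+1}2$, Lemma 2 excludes the spline in Theorem 2(2).

A continuous map from a connected set to Euclidean space with countable image is constant. Hence the mechanisms are aligned, and $(m-f^1)/\sigma^1$ and $\tau/\sigma^1$ are constant. It follows that $\sum_h\pi_h(z)\nu_h$ does not depend on $z$. Averaging against $q$ shows that it equals $\bar\nu=\sum_hw_h\nu_h$. This gives (2), because the left side of (2) equals
$$\sum_hw_hp^h(z)(\nu_h-\bar\nu)=q(z)\Big(\sum_h\pi_h(z)\nu_h-\bar\nu\Big).\tag{6}$$

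Conversely, alignment and (2) imply that, under $\mathbb Q$,
$$Y=f^1(Z)+\sigma^1(Z)\bar N,\qquad \bar N\sim\bar\nu,\quad\bar N\perp Z.\tag{7}$$
For each choice in Definition 2, $R$ is then a fixed affine function of $\bar N$. This direction does not use Assumption 2. ∎

**Corollary 1.** Part 1 is immediate. Part 2 follows from (6), and part 4 from (7).

For part 3, it remains to treat aligned mechanisms with $\nu_h\ne\nu_{h'}$ for some pair. Some pair of environments then differs in both $p$ and $\nu$. Indeed, if $p^h=p^{h'}$, choose $j$ with $p^j\ne p^h$, and note that $\nu_j$ differs from $\nu_h$ or from $\nu_{h'}$. Evaluated at a suitable $z$ and Borel set, the left side of (2) is therefore a nonzero homogeneous polynomial in $w$. Its zeros form a null set of the simplex. ∎

**Corollary 2.** An unshifted leaf is not flagged, by the converse direction above.

Suppose $R\perp(Z,U)$. By continuity, the law of $R$ given $(z,u)$ is the same for all $(z,u)$. Fix $z$. Conditionally on $Z=z$, we have an ANM with covariate $U$, weights $\pi_h(z)$, zero causal functions and noise laws $\mathbb P^h(Y\in\cdot\mid Z=z)$. Its leaf is not flagged, it satisfies Assumption 2(a), and the densities of $\mathcal N(h,1)$ are linearly independent. By Corollary 1(2), these noise laws coincide. As $z$ was arbitrary, $l$ is unshifted. ∎

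**Corollary 3.** The variable $X_l$ is a common leaf of $(X_1,\dots,X_l)$, and Assumption 1 holds with $\Omega=\mathbb R^{l-1}$. The first claim is Corollary 2. If a variable before $l$ is shifted, the laws of $(X_1,\dots,X_{l-1})$ are not all equal. The second claim then follows from parts 1 and 3 of Corollary 1. ∎

### A.3 Auxiliary Results

A *power-log sum* is a finite sum $y(t)=\sum_\alpha t^\alpha P_\alpha(\log t)$ with polynomials $P_\alpha$. Its *exponents* are the $\alpha$ with $P_\alpha\ne0$. We use the following fact.

**(P)** *Let $y\ne0$, and let $\gamma^+$ and $\gamma^-$ be the largest and smallest real parts of its exponents. Then $y$ is not $o(|t|^{\gamma^+})$ at infinity along any ray, and is not $o(t^{\gamma^-})$ as $t\downarrow0$.*

To see this, divide by the leading power and the leading logarithm. What remains is a nonzero trigonometric sum in $\log|t|$, plus $o(1)$.

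Fact (P) implies that asymptotic expansions in power-log series are unique. It also implies that the functions (3) are linearly independent, since the largest $\kappa$ dominates along the negative imaginary axis.

We also use two classical results. The first is the confluent Vandermonde formula. For $n=\sum_Cn_C$, with rows $0\le k<n$ and columns $(C,j)$, $0\le j<n_C$, it reads
$$\det\Big[\tbinom kj\xi_C^{\,k-j}\Big]=\pm\prod_{C<D}(\xi_C-\xi_D)^{n_Cn_D}.\tag{8}$$

**Hukuhara–Turrittin theorem** [Wasow, 1965, Theorem 19.1, applied to the companion system]. *Let $L\neq0$ be a linear differential operator with polynomial coefficients. On some sector $\{|\arg t|<\varepsilon,\ |t|>t_0\}$, the solutions of $Lu=0$ have a basis $e^{Q_j}y_j$ with the following properties. Each $Q_j$ is a polynomial without constant term in a fractional power of $t$. Each $y_j$ has a power-log asymptotic series $\hat y_j$ at infinity. The expressions $e^{Q_j}\hat y_j$ are linearly independent formal solutions.*

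**Lemma 3.** *For each $C$ in a finite set, let $c_{C,j}$, $0\le j<n_C$, be linearly independent real-analytic functions on an open interval. Let $\beta_C$ be real-analytic functions with non-constant pairwise differences. Then the functions $c_{C,j}e^{\lambda\beta_C}$ are linearly dependent for at most $\sum_{C<D}n_Cn_D$ values of $\lambda\in\mathbb C$.*

*Proof.* Choose a point, say $0$, at which the $\beta_C'$ are distinct and each family $(c_{C,j})_j$ has nonzero Wronskian. By changing bases and subtracting constants, assume $\beta_C(0)=0$ and
$$c_{C,j}^{(k)}(0)=\mathbf 1\{j=k\}\qquad(0\le j,k<n_C).\tag{9}$$
The $k$-th derivative of $c_{C,j}e^{\lambda\beta_C}$ at $0$ is $\binom kj(\lambda\beta_C'(0))^{k-j}$ plus lower powers of $\lambda$, and it vanishes for $k<j$. By (8), the full Wronskian at $0$ is a polynomial in $\lambda$ of exact degree $\sum_{C<D}n_Cn_D$. ∎

**Lemma 4.** *Let $\Phi(\lambda)=\sum c_{\kappa,r}e^{\kappa\lambda}\lambda^{-r}$ have at most $M$ terms, with real $\kappa$ and integers $r>k\ge0$. Suppose $\Phi$ is nonzero and has no pole at $0$. Then*
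$$S(x)=\sum c_{\kappa,r}\frac{(\kappa-x)^{r-1}}{(r-1)!}\mathbf 1\{x<\kappa\}$$
*has compact support, $\Phi(\lambda)=\int e^{\lambda x}S(x)\,dx$, and $k\le2M$.*

*Proof.* To the left of all the $\kappa$, $S(x)$ is the residue of $e^{-\lambda x}\Phi(\lambda)$ at $0$, so it vanishes. The integral formula holds termwise for $\lambda>0$, and extends by analyticity.

Taking real or imaginary parts of the coefficients preserves the absence of a pole. We may therefore assume that $S$ is real and nonzero. Let $S_j$ be its piecewise $j$-th derivative, with $V_j$ sign changes and $M_j$ jumps. Here $M_j$ is the number of terms with $r=j+1$.

If $S_j\ne0$, choose $V_j+1$ continuity points at which its signs alternate, and one more point to the left of its support. The increments over the resulting $V_j+1$ intervals alternate in sign. On each interval without a jump, $S_{j+1}$ takes the sign of the increment somewhere. Deleting one entry from a sign sequence removes at most two sign changes. Hence $V_{j+1}\ge V_j-2M_j$. Since $S_j=0$ for large $j$, we get $V_k\le2M$.

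There are no jumps for $j<k$, so $S_k$ is the $k$-th distributional derivative of $S$. It is nonzero and orthogonal to all polynomials of degree below $k$. Hence $V_k\ge k$. ∎

### A.4 Proof of Lemma 2

For $t>0$, write the characteristic function as $\varphi(t)=\sum_\kappa e^{i\kappa t}y_\kappa(t)$, with power-log sums $y_\kappa$. Let $\psi$ be the density.

**Behavior at infinity.** Let $\chi\in C_c^\infty$ equal $1$ near one knot $\kappa$ and $0$ near the others. Write $\chi(x)=\int\check\chi(v)e^{ivx}dv$. We claim that, for every $A$,
$$\int\chi\psi\,e^{itx}dx=\int\check\chi(v)\varphi(t+v)\,dv=e^{i\kappa t}y_\kappa(t)+O(t^{-A}).$$
The region $|v|>t/2$ is negligible, because $\check\chi$ is a Schwartz function. On $|v|\le t/2$, expand each $y_{\kappa'}(t+v)$ in powers of $v$. The remainder after $n$ terms is $O(|v|^nt^{A_0-n})$, with $A_0$ independent of $n$. The claim now follows from $\int\check\chi(v)e^{i\kappa'v}(iv)^jdv=\chi^{(j)}(\kappa')$.

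By the Riemann–Lebesgue lemma and (P), every exponent has $\operatorname{Re}\alpha<0$. If $\psi\in C^k$, then $\operatorname{Re}\alpha<-k$.

If there were only one knot, (P) would make $\varphi$ unbounded near $0$. So there are at least two.

**Behavior at zero.** Group the exponents modulo the integers:
$$\varphi(t)=\sum_{0\le\operatorname{Re}\beta<1,\ j\ge0}t^\beta(\log t)^j\,\Phi_{\beta,j}(it).$$
Each $\Phi_{\beta,j}(\lambda)$ is a sum of at most $M$ terms $ce^{\kappa\lambda}\lambda^{-r}$ with $r\ge1$. Their Laurent series give the expansion of $\varphi$ at $0$, and different pairs $(\beta,j)$ contribute different terms.

Suppose $\psi\in C^k$. Then every $r$ exceeds $k$. Since $\varphi(0+)=1$, fact (P) shows that $\Phi_{0,0}$ has no pole and that $\Phi_{0,0}(0)=1$. Lemma 4 gives $k\le2M$, a contradiction.

Suppose instead that the $k$-th absolute moment is finite. Then $\varphi(t)=P(it)+o(t^k)$ for a real polynomial $P$. By (P), the function $\Phi_{0,0}-P$ and all other $\Phi_{\beta,j}$ are $O(\lambda^k)$ at $0$. The same then holds for the sum formed from the imaginary parts of the coefficients of $\Phi_{0,0}$.

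Multiply this last sum, and each $\Phi_{\beta,j}$ with $(\beta,j)\ne(0,0)$, by $\lambda^{-k}$. Lemma 4 shows that they all vanish. Thus $\varphi(t)=\int e^{itx}S(x)dx$ for $t>0$, with $S$ real and compactly supported. Conjugation extends this to $t<0$, so $\psi=S$ almost everywhere. ∎

### A.5 Proof of Theorem 2

Assume that there are uncountably many placements. For part 1, impose $b_1=\dots=b_H$ throughout.

**Step 1: an analytic family.** Let $F_h(\zeta)=\mathbb E(\zeta-N^h)^{-1}$ for $\operatorname{Im}\zeta>0$. By Stieltjes inversion, (4) is equivalent to
$$\sum_h\pi_hb_h^{-1}F_h\big((\zeta-a_h)/b_h\big)=F_0(\zeta)\quad\text{for all such }\zeta .$$
These equations are real-analytic in $(\pi,a,b)$.

On a connected analytic manifold, the common zero set of any family of analytic functions is a countable union of connected analytic submanifolds. This follows by induction on the dimension. If some member $F$ is not identically zero, then in local coordinates its zeros lie on the countably many hypersurfaces $\{\partial^\gamma F=0,\ \nabla\partial^\gamma F\ne0\}$. One then restricts the family to their components.

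On one of these submanifolds, $(a,b)$ is non-constant. We obtain an analytic family $(\pi_h,a_h,b_h)(\theta)$ of solutions of (4), indexed by an open interval $J$, with $(a,b)$ non-constant.

Put $(\pi_0,a_0,b_0)=(-1,0,1)$ and $g_h(\theta):x\mapsto a_h(\theta)+b_h(\theta)x$. Partition $\{0,\dots,H\}$ into *blocks*, placing $h$ and $h'$ together when $g_h^{-1}\circ g_{h'}$ does not depend on $\theta$. Call a block *moving* if it does not contain $0$. There is at least one moving block.

Define $A_h=b_h'/b_h$ and $B_h=a_h'-a_hA_h$. Differentiating $b_{h'}/b_h$ and $(a_{h'}-a_h)/b_h$ shows that two indices share a block exactly when their pairs $(A,B)$ agree identically.

For a block $C$, let $c_{C,j}$, $0\le j<n_C$, be a basis of the span of the functions $\pi_h$, $h\in C$. Then $n=\sum_Cn_C\le H+1$. Translate $\theta$ so that, at $0$, the pairs $(A,B)$ of different blocks are distinct and each basis has nonzero Wronskian. Normalize the bases as in (9).

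The map $g_h(\theta)\circ g_h(0)^{-1}$ is the same for all $h\in C$. Write it as $x\mapsto a_C(\theta)+b_C(\theta)x$. The Fourier transform of (4) becomes
$$\sum_Ce^{ia_C(\theta)t}\sum_jc_{C,j}(\theta)\,u_{C,j}\big(b_C(\theta)t\big)=0,\tag{10}$$
where the $u_{C,j}$ are continuous. For a moving block, $\sum_jc_{C,j}(\theta)u_{C,j}$ is a positive multiple of the characteristic function of a mixture of affine images of the $N^h$, $h\in C$.

The definition of blocks gives the following fact.

**(B)** *If $C\ne D$ and $b_C/b_D$ is constant, then $(a_C-a_D)/b_C$ is not. In particular, if $C\ne D$ and $a_C+\kappa b_C\equiv a_D+\kappa'b_D$ for some $\kappa,\kappa'\in\mathbb C$, then $b_C/b_D$ is non-constant.*

**Step 2: a differential equation.** Let $\delta=t\,d/dt$, and let $\mathcal U$ be the algebra of operators generated by $t$ and $\delta$, filtered by total degree. Since $[\delta,t]=t$, its associated graded ring is the commutative ring $\mathbb C[t,\delta]$. So $\mathcal U$ is a Noetherian domain. It therefore has a skew field of fractions, in which finitely many elements have a common left denominator [Goodearl and Warfield, 2004, Chapter 6].

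In the sense of distributions on $t>0$,
$$\partial_\theta\big[e^{ia_Ct}u(b_Ct)\big]=(iB_Ct+A_C\delta)\big[e^{ia_Ct}u(b_Ct)\big].$$
Differentiating (10) $k$ times at $\theta=0$ gives
$$\sum_{C,j}D_{k;C,j}\,u_{C,j}=0\qquad(0\le k<n).$$
By (9), $D_{k;C,j}\in\mathcal U$ has degree at most $k-j$, and is zero for $k<j$. Its part of degree $k-j$ is $\binom kj\xi_C^{k-j}$, where the linear forms $\xi_C=iB_C(0)t+A_C(0)\delta$ are distinct.

The rows of this square matrix are left linearly independent. Indeed, given a nontrivial relation $\sum_kP_kD_{k;C,j}=0$, put $e=\max_k(k+\deg P_k)$. The parts of degree $e-j$ in the columns $(C,j)$ then give a nontrivial relation among the rows in (8), which is impossible.

The matrix is thus invertible over the skew field. Clearing a common left denominator yields a nonzero $L\in\mathcal U$ with $Lu_{C,j}=0$ for all $C,j$. For large $t$, the $u_{C,j}$ are therefore analytic. They extend to a sector as in the Hukuhara–Turrittin theorem, and (10) persists there for large $|t|$.

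**Step 3: the form of the solutions for large $t$.** We show that any tuple of solutions of $L$ on the sector that satisfies (10) consists of finite combinations of the functions (3).

For each block $C$ and each exponential part $Q$ of $L$, put
$$E_{C,Q}(\theta,t)=ia_C(\theta)t+Q(b_C(\theta)t).$$
A difference of two of these is either identically zero or has a leading term $\gamma(\theta)t^\rho$, with $\rho>0$ and $\gamma\not\equiv0$ analytic. Choose $\theta_1$ at which all these finitely many $\gamma$ are nonzero. Then choose a ray in the sector on which every $\gamma(\theta_1)t^\rho$ has nonzero real part.

For $\theta$ in an interval $J_1$ around $\theta_1$, the distinct functions $e^{E_{C,Q}}$ are now totally ordered along the ray. The order does not depend on $\theta$, and each function exceeds the smaller ones by more than any power of $|t|$. In particular, the exponential parts $Q$ are totally ordered.

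For a block whose functions are not all zero, let $Q_C$ be the largest exponential part that occurs when they are expanded in the basis. Then $e^{-Q_C}u_{C,j}\sim\hat y_{C,j}$, where the series are not all zero and each $e^{Q_C}\hat y_{C,j}$ is a formal solution of $L$. We use induction on the sum of the ranks of the $Q_C$ in the order, giving rank $0$ to a zero block. If all blocks are zero, there is nothing to prove.

Let $\mathcal G$ be the set of nonzero blocks for which $E_{C,Q_C}$ is largest. Divide (10) by this exponential. Uniqueness of expansions gives
$$\sum_{C\in\mathcal G}\sum_jc_{C,j}(\theta)\,\hat y_{C,j}\big(b_C(\theta)t\big)=0\qquad(\theta\in J_1).\tag{11}$$
Since each family $(c_{C,j})_j$ is linearly independent, $\mathcal G$ has at least two members.

Let $C\ne D$ belong to $\mathcal G$, and let $i\kappa_C$ be the coefficient of $t$ in $Q_C$. Equality of the two exponentials gives $a_C+\kappa_Cb_C\equiv a_D+\kappa_Db_D$. By (B), $b_C/b_D$ is non-constant. Taking imaginary parts then shows that $\kappa_C$ and $\kappa_D$ are real. For $\rho\ne1$, the coefficients $\eta_C,\eta_D$ of $t^\rho$ satisfy $\eta_Cb_C^\rho\equiv\eta_Db_D^\rho$, so both vanish. Hence $Q_C=i\kappa_Ct$ for all $C\in\mathcal G$.

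Suppose an exponent $\alpha$ occurs in one of the series in (11). The coefficient of $t^\alpha$ times the highest accompanying power of $\log t$ gives a nontrivial linear relation among the functions $c_{C,j}b_C^\alpha$. Lemma 3, with $\beta_C=\log b_C$, yields
$$\#\{\text{exponents occurring in the series of (11)}\}\le\sum_{C<D\text{ in }\mathcal G}n_Cn_D.\tag{12}$$

These series are therefore finite sums, and $e^{i\kappa_Ct}\hat y_{C,j}$ are true solutions of $L$. Together with zeros for the blocks outside $\mathcal G$, they satisfy (10) on $J_1$, and hence on $J$ by analyticity. Subtract them from the $u_{C,j}$. For $C\in\mathcal G$, the remainders multiplied by $e^{-Q_C}$ have zero expansion, so the rank of that block drops. This completes the induction.

**Step 4: extension to all $t>0$.** Step 3 gives finite combinations $v_{C,j}$ of the functions (3) that agree with $u_{C,j}$ for large $t$. By analyticity, they satisfy (10) for all $t>0$. So do the continuous functions $r_{C,j}=u_{C,j}-v_{C,j}$.

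Let $\rho_C$ be the supremum of the $t>0$ at which some $r_{C,j}$ is nonzero, with $\rho_C=0$ if there is none. Suppose some $\rho_C$ is positive. The functions $\rho_C/b_C(\theta)$ are analytic. On some interval, therefore, those indexed by a set $\mathcal G$ coincide with a function $\ell(\theta)>0$, while all others lie below $(1-\eta)\ell(\theta)$ for some $\eta\in(0,1)$.

Put $t=\lambda\ell(\theta)$ in (10), with $1-\eta<\lambda<1$. This gives
$$\sum_{C\in\mathcal G}\sum_jr_{C,j}(\lambda\rho_C)\,c_{C,j}(\theta)\,e^{i\lambda a_C(\theta)\ell(\theta)}=0 .$$
Within $\mathcal G$ the ratios $b_C/b_D$ are constant. By (B), the functions $a_C\ell$ have non-constant differences. Lemma 3 shows that $r_{C,j}(\lambda\rho_C)=0$ for $C\in\mathcal G$ and all but finitely many of these $\lambda$, and hence for all of them by continuity. This contradicts the definition of $\rho_C$.

We conclude that $u_{C,j}(t)=\sum_\kappa e^{i\kappa t}y_{C,j,\kappa}(t)$ for all $t>0$, with power-log sums $y_{C,j,\kappa}$. In particular, the mixture attached to each moving block is a generalized spline.

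**Step 5: counting knots.** Call $\kappa$ a knot of $C$ if some $y_{C,j,\kappa}$ is nonzero. Call the function $a_C+\kappa b_C$ of $\theta$ its *track*. Distinct tracks take distinct values outside a discrete set of $\theta$. By linear independence of the functions (3), equation (10) splits into one identity of the form (11) for each track. In that identity, $\mathcal G$ is the set of blocks having the track. We record three facts.

1. Every track belongs to at least two blocks, because each family $(c_{C,j})_j$ is linearly independent.
2. Two blocks share at most one track, because an affine map is determined by its values at two points. By (B), they share none if their scale ratio is constant.
3. A moving block has at least two tracks, by Lemma 2.

If $b_1=\dots=b_H$, all moving blocks have constant scale ratios. A moving block can then share tracks only with the block containing $0$, and so has at most one track. This contradiction proves part 1.

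In general, the bound (12) applies to each track. Each pair of blocks contributes to at most one track. Hence the size of each of our splines is at most $\sum_{C<D}n_Cn_D\le\binom{H+1}2$.

**Step 6: two components.** Let $H=2$. The three facts force the blocks to be $\{0\},\{1\},\{2\}$, with three distinct tracks, one for each pair. In this step $b_h$ denotes the normalized scale of the block $\{h\}$.

The identity for the pair $h,h'$ says that $(\pi_h/\pi_{h'})\,y\big((b_h/b_{h'})t\big)$ does not depend on $\theta$, where $y\neq0$ is the sum attached to the corresponding knot of $\{h\}$. The ratio $b_h/b_{h'}$ is non-constant, so differentiation gives $\delta y=-\gamma_{hh'}y$ for a real number $\gamma_{hh'}$. Both sums on this track are therefore multiples of $t^{-\gamma_{hh'}}$, and
$$\pi_h/\pi_{h'}\propto(b_h/b_{h'})^{\gamma_{hh'}}.$$
Combining the three pairs gives $b_1^{\gamma_{10}-\gamma_{12}}\propto b_2^{\gamma_{20}-\gamma_{12}}$.

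The two tracks of $\{0\}$ are constants $x_1\ne x_2$. The third track is $x_1+d_1b_1=x_2+d_2b_2$, with $d_1d_2\ne0$. So $b_2$ is an affine function of the non-constant $b_1$, with nonzero slope and nonzero intercept. Taking logarithmic derivatives now gives $\gamma_{10}=\gamma_{20}=\gamma_{12}$.

Up to an affine change, each noise therefore has characteristic function $t^{-\gamma}(ce^{i\kappa t}+c'e^{i\kappa't})$ for $t>0$. Decay at infinity requires $\gamma>0$. The limit $1$ at zero then requires $c+c'=0$ and $\gamma=1$, and it determines $c$. The result is the characteristic function of the uniform law between $\kappa$ and $\kappa'$. ∎

### A.6 Proof of Theorem 3

Splitting an environment into identical copies increases $H$ without changing $\mathbb Q$. It thus suffices to take $H=24k+6$. For an interval $I=[x_0,x_0+\ell]$, write $u^I(x)=u((x-x_0)/\ell)$.

**A subdivision identity.** Put $n=4k$, and define
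$$B_j(x)=x^{n+j}(1-x)^{2n-j}\mathbf 1_{[0,1]}(x)\in C^{n-1}(\mathbb R),\qquad0\le j\le n.$$
For $a\in(\frac13,\frac23)$, let $W(x)=[x(x-a)(1-x)]^n$. Then
$$\begin{aligned}
W(ax)&=a^{2n}[x(1-x)]^n\,[(1-a)x+(1-x)]^n,\\
W(a+(1-a)x)&=(1-a)^{2n}[x(1-x)]^n\,[x+a(1-x)]^n,\\
W(x)&=[x(1-x)]^n\,[(1-a)x-a(1-x)]^n .
\end{aligned}$$
On $[0,1]$, the binomial theorem writes these as $\sum_j\alpha_jB_j$, $\sum_j\beta_jB_j$ and $\sum_j\gamma_jB_j$. The coefficients are polynomials in $a$, with $\alpha_j,\beta_j>0$ and $|\gamma_j|\le1$. Splitting $W\mathbf 1_{[0,1]}$ at $a$ gives
$$\sum_j\Big(\alpha_jB_j^{[0,a]}+\beta_jB_j^{[a,1]}+(2-\gamma_j)B_j^{[0,1]}\Big)=2\sum_jB_j.\tag{13}$$
All coefficients on the left are positive, and the right side does not depend on $a$.

**Making the densities positive.** Let $\Lambda u=|x|^{-1/2}*u^{(2k)}$. Then $\Lambda B_j\in C^{2k-1}(\mathbb R)$. For $x\notin[0,1]$, integration by parts gives
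$$\Lambda B_j(x)=c_k\int_0^1|x-v|^{-2k-1/2}B_j(v)\,dv,\qquad c_k>0.$$
So $\Lambda B_j$ is positive there, and is $O(|x|^{-2k-1/2})$ at infinity. By continuity and monotone convergence, it is also positive at $0$ and $1$, and hence near these points.

Since $B_j>0$ on $(0,1)$, a sufficiently large $K$ makes all the functions
$$\psi_j^-=KB_j+\tfrac12\Lambda B_j,\qquad\psi_j^+=KB_j+9^k\Lambda B_j$$
positive on $\mathbb R$. After normalization, they are $C^k$ densities with finite $k$-th absolute moments.

For an interval $I$ of length $\ell\in(\frac13,1]$, scaling gives
$$(K+\Lambda)(B_j^I)=\big(KB_j+\ell^{1/2-2k}\Lambda B_j\big)^I .$$
As $1\le\ell^{1/2-2k}<9^k$, this is a strict convex combination of $(\psi_j^-)^I$ and $(\psi_j^+)^I$.

Apply $K+\Lambda$ to (13) and normalize. A density that does not depend on $a$ is then written as a mixture of $6(n+1)=24k+6$ affine images of fixed densities. The weights are positive and continuous in $a$. The locations and scales are $(0,a)$, $(a,1-a)$ and $(0,1)$.

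Set $a=a(z)$ as in Section 5, and define the environments by (5). The scale ratios are non-constant, so the mechanisms are not aligned. Under $\mathbb Q$ we have $Y\perp Z$, so $T_l=0$. ∎
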